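\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\tp}{{\rm tp}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\lp}{{\rm lp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{{\cal T}}

\title{The Optimal Ratio with Logarithmic Advice Is $3/2$ for Two-Dimensional Vector Packing with $O(\log n)$-Bit Coordinates or Narrow Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nilsson and Vujovic showed that logarithmic advice gives competitive ratio $5/2$ for online two-dimensional vector packing, and a ratio between $2$ and $5/2$ when the vectors lie in a cone around the diagonal. We determine how far these ratios can be lowered in two settings. If the coordinates are $L$-bit rationals, then $O(L+\log n)$ bits of advice give asymptotic ratio $3/2+\epsilon$, for any fixed $\epsilon>0$ and with no restriction on the angles. If the coordinates are arbitrary reals and the angle of the cone is below a small absolute constant, then $O(\log n)$ bits give the same ratio. The value $3/2$ is optimal in both settings: in every cone of positive angle, a smaller ratio requires $\Omega(n\log n)$ bits, already for $O(\log n)$-bit coordinates. Our strategies are deterministic and the arrival order is adversarial. We claim no bound on the running time.
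\end{abstract}

\section{Introduction}

In bin packing, items of size at most one are to be placed in as few unit bins as possible. In {\em two-dimensional vector packing}, every item uses two resources and a bin offers one unit of each. An online strategy must place each item before it sees the next. {\sc FirstFit} has asymptotic competitive ratio $27/10$ for this problem~\cite{GGJY}, and no deterministic strategy has a ratio below $2.0373$~\cite{BBDEL}.

The offline problem shows what the second dimension changes. In one dimension, rounding the items to a constant number of sizes gives an asymptotic approximation scheme~\cite{FL}. In two dimensions, Bansal, Eli\'a\v{s} and Khan~\cite{BEK} show that algorithms based on such rounding cannot beat the factor~$2$. They obtain the absolute ratio $3/2+\epsilon$ by rounding the bins that have slack in some coordinate and solving a matching problem for the bins that are filled by two vectors. The matching step needs the whole input.

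The {\em advice model}~\cite{BKKKM} measures how much of the input a strategy needs to know beforehand. For one-dimensional packing, logarithmic advice gives ratio $3/2$~\cite{BKLL}, and even constant advice gives $1.47012+\epsilon$~\cite{ADKRR}. Nilsson and Vujovic~\cite{NV} obtain $5/2$ in two dimensions by telling the strategy how many vectors fall in each box of a uniform grid. They also consider vectors confined to a cone of angle $\gamma$ around the diagonal, where their ratio decreases to $2$ for narrow cones. We know of no published improvement on these ratios with sublinear advice. Borodin, Pankratov and Salehi-Abari~\cite{BPS} showed, for dual bin packing, that the bit length of the items can determine how much advice is needed. We use the same parameter.

\subsection{Our Results}

Section~\ref{sec:lower} gives a short counting argument showing that a ratio below $3/2$ requires $\Omega(n\log n)$ bits of advice, for every $\gamma>0$ and with $O(\log n)$-bit coordinates. Our main contribution is that this bound is attained with very little advice. In Section~\ref{sec:narrow} we achieve $3/2+\epsilon$ with $O(\log n)$ bits for arbitrary real coordinates when $\gamma\le\gamma_0$. Here $\gamma_0>0$ is a very small constant that does not depend on~$\epsilon$. In Section~\ref{sec:general} we achieve $3/2+\epsilon$ for vectors of all angles, using $O(L+\log n)$ bits when the coordinates have $L$ bits.

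Both strategies follow the scheme of Section~\ref{sec:scheme}. The difficulty is that short advice cannot identify the vectors that ought to be matched, and placing such a vector in a rounded slot may strand its partner. We therefore select the vectors for the matching at random, with probabilities tied to the dual weights of the rounded packing problem. We then show that an online matching of the selected vectors pays for the mistakes.

\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma$ of $n$ vectors in $[0,1]^2$. We assume that they are nonzero, since zero vectors can be placed anywhere. Vectors are compared coordinatewise, and a collection {\em fits\/} if its sum is at most $(1,1)$. We write $|v|=\max\{v_x,v_y\}$, and $\OPT$ for the least number of bins that can hold $\sigma$. A strategy is {\em $R$-competitive\/} if it always uses at most $R\cdot\OPT+C$ bins, for a constant~$C$.

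An oracle that knows $\sigma$ writes advice on an infinite tape, in a self-delimiting code, and we count the bits that the strategy reads. There are no computational restrictions on either party. The {\em $\gamma$-cone\/} consists of the vectors whose angle with the diagonal is at most $\gamma/2$, so $\gamma=\pi/2$ is the unrestricted case. An {\em $L$-bit\/} number is a quotient of two integers of at most $L$ bits each. Logarithms are binary.

Our strategies use a parameter $\delta=1/k$, where the integer $k\geq10$ depends only on $\epsilon$. Terms $O(\delta)$ hide absolute constants. All other constants in the upper bounds may depend on~$\delta$.

A vector is {\em long\/} if $|v|>\delta^2$ and {\em short\/} otherwise. We write $v=\lambda_v\hat v$, with {\em mass\/} $\lambda_v$ and {\em shape\/} $\hat v$. A long vector has $\lambda_v=1$. A short vector has $\lambda_v=|v|/\delta\le\delta$, so that $|\hat v|=\delta$. Since $\delta^2\lambda_v\le v_x+v_y$, a bin holds mass at most $2/\delta^2$, and the total mass $\Lambda$ satisfies
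\begin{equation}\label{eq:mass}
\Lambda\le 2\,\OPT/\delta^2 .
\end{equation}
Let $G_0$ be the set of multiples of $\delta^4/4$ in $[0,1]$. It contains $\delta$ and $1/2$. Rounding the shapes in a bin up to $G_0$ increases each coordinate of $\sum\lambda_v\hat v$ by at most $\delta^2/2$.

A bin is {\em crowded\/} if it has at least three long vectors, or if its short vectors have mass greater than $8\delta$. A crowded bin can be split into three {\em parts}, each with a sum of norm at least $\delta^2$. In the first case, give each part a long vector. In the second, give two parts short vectors of mass between $2\delta$ and $3\delta$ each, and the third part everything else. This suffices because short vectors of mass at least $2\delta$ have coordinates adding up to at least~$2\delta^2$.

\section{A Lower Bound for Every Positive Angle}\label{sec:lower}

We place all vectors on one antidiagonal, so that fitting in a bin becomes an equation. This device is familiar from offline hardness reductions~\cite{W}.

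Fix $\gamma>0$ and let $n=3m$. For an integer {\em label\/} $t$ with $|t|\le6m^2$, let
\[
u(t)=\Big(\frac13+\frac{t}{qm^2},\ \frac13-\frac{t}{qm^2}\Big),
\]
where the integer $q=q(\gamma)$ is large enough to put all these vectors in the $\gamma$-cone. The coordinates have $2\log n+O(1)$ bits. No four of the vectors fit, and three fit exactly when their labels add up to zero.

For a permutation $\tau$ of $\{1,\dots,m\}$, the input $\sigma_\tau$ begins with the labels $a_i=i$ and $b_j=4m^2+jm$, for $1\le i,j\le m$. It ends with the $m$ labels $-(a_i+b_{\tau(i)})$. Clearly $\OPT=m$.

A triple with sum zero has exactly one negative label, since two negative labels add up to less than $-8m^2$. The other two labels are some $a_i$ and some $b_j$, since two $a$'s are too small and two $b$'s are too large. The sum $a_i+b_j$ determines $i$ and $j$, so $j=\tau(i)$.

A packing with $r$ triples uses at least $(3m-r)/2$ bins. For large $m$, a $(3/2-\epsilon)$-competitive strategy must therefore form at least $T=\lceil\epsilon m\rceil$ triples. Once the advice is fixed, the packing of the first $2m$ vectors does not depend on $\tau$, and it contains at most $m$ bins of the form $\{u(a_i),u(b_j)\}$. At most $\binom mT(m-T)!=m!/T!$ permutations satisfy $\tau(i)=j$ for $T$ or more of these bins. Hence at least $T!$ different advice strings are needed, which proves the following.

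\begin{theorem}\label{thm:lower}
For all $\gamma>0$ and $\epsilon>0$, every $(3/2-\epsilon)$-competitive strategy for the $\gamma$-cone needs $\Omega(n\log n)$ bits of advice, even if all coordinates have at most $3\log n$ bits.
\end{theorem}

\section{A Scheme Combining Rounding and Matching}\label{sec:scheme}

\subsection{The Scheme}

An instance of the scheme has three ingredients.
\begin{description}
\item[Types.] There is a set $\TT\subset[0,1]^2$ of constantly many {\em types}, each of norm at least $\delta^2$. Every vector has a type $\tp(v)\ge\hat v$, and $|\tp(v)|=\delta$ if $v$ is short.
\item[Probabilities.] Every type $c$ has a closed interval $I_c\subseteq[0,1]$, taken from a fixed finite list. There is also a fixed continuous nondecreasing function $\varphi$ on $[0,1]$.
\item[Matching.] There is a graph $H$ on the long vectors, in which adjacent vectors fit together. A vector reveals its edges to earlier vectors when it arrives. An online {\em matching rule\/} may then match it to an earlier unmatched neighbor.
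\end{description}

Let $m_c$ be the total mass of the vectors of type $c$, rounded up to an integer, and discard the types with $m_c=0$. A {\em pattern\/} is a multiset of types that fits. For $d\in\mathbb R_{\ge0}^{\TT}$, let $\lp(d)$ be the least fractional number of patterns that together contain at least $d_c$ copies of each type $c$. This function is monotone, positively homogeneous and subadditive, and $\lp(d)\le\sum_cd_c$. By duality,
\[
\lp(d)=\max_{\omega\in{\cal W}}\sum_c d_c\,\omega_c,
\]
where ${\cal W}\subseteq[0,1]^{\TT}$ is the set of nonnegative weights under which every pattern weighs at most~$1$.

\begin{lemma}\label{lem:saddle}
There are $f_c\in I_c$, for $c\in\TT$, and $\omega\in{\cal W}$ such that the demands $d_c=(1-f_c)m_c$ satisfy $\lp(d)=\sum_cd_c\omega_c$, and
\[
f_c>\min I_c\ \Rightarrow\ \omega_c\ge\varphi(f_c),\qquad
f_c<\max I_c\ \Rightarrow\ \omega_c\le\varphi(f_c).
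\]
\end{lemma}
\begin{proof}
Let $\Phi$ be an antiderivative of $\varphi$. The function $\sum_cm_c\big((1-f_c)\omega_c+\Phi(f_c)\big)$ is continuous, convex in $f$ and affine in $\omega$. Both domains are compact and convex, so it has a saddle point. Maximality in $\omega$ gives the equation. Minimality in $f$ gives the implications, since the derivative with respect to $f_c$ is $m_c(\varphi(f_c)-\omega_c)$.
\end{proof}

We fix one such pair $(f,\omega)$ as a function of the patterns, the intervals and the numbers $m_c$. Both of our strategies will have $f_c=0$ whenever $c$ is the type of a short vector, and we assume this from now on. The vectors are served as follows.
\begin{itemize}
\item A long vector of type $c$ is {\em pooled\/} with probability $f_c$, independently of the others. The matching rule runs on the subgraph of $H$ induced by the pooled vectors and builds a matching $M$. A pooled vector that is matched on arrival joins its mate. Otherwise it opens a new bin.
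\item Every other vector of type $c$ goes to a {\em slot}, which is a reserved space of size $c$. A long vector takes a whole slot. The short vectors of type $c$ fill slots by {\sc NextFit}, up to mass $1$ in each. This is feasible because their shapes are at most~$c$.
\end{itemize}
The slots are reserved at the start, in as few bins as possible. As in~\cite{BKLL,NV}, we call these bins {\em critical}. The random choices will be fixed by the advice, so the oracle can announce how many slots of each type are needed.

For a vector $v$ of type $c$, define its {\em weight\/} and its {\em price\/} by
\[
\wt(v)=\lambda_v\omega_c,\qquad \pr(v)=\lambda_v\big(f_c+(1-f_c)\omega_c\big)\le\lambda_v .
\]
Both extend to collections of vectors by summation.

\begin{lemma}\label{lem:cost}
Suppose that the strategy knows the ingredients of the scheme, and that
\begin{equation}\label{eq:goal}
\pr(\sigma)-\E|M|\le\big(3/2+O(\delta)\big)\OPT .
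\end{equation}
Then $O(\log n)$ further bits of advice allow it to pack $\sigma$ deterministically in $(3/2+O(\delta))\OPT+O(1)$ bins.
\end{lemma}
\begin{proof}
Let $D_c$ be the mass of the vectors of type $c$ that are not pooled. They use at most $D_c/(1-\delta)+1$ slots. Rounding up a basic optimal solution of the linear program shows that $\lp(D)/(1-\delta)+2|\TT|$ critical bins suffice. We have $\E D_c\le d_c$, and $D_c$ has variance at most $\Lambda$. Hence
\[
\E\,\lp(D)\le\lp(d)+|\TT|\sqrt\Lambda
\le\sum_v(1-f_{\tp(v)})\,\wt(v)+|\TT|+|\TT|\sqrt\Lambda .
\]
The pooled vectors use $\sum_v\lambda_vf_{\tp(v)}-\E|M|$ bins in expectation. Moreover, $|\TT|\sqrt\Lambda\le\delta^3\Lambda+O(1)$. By~(\ref{eq:mass}) and~(\ref{eq:goal}), the total number $X$ of bins satisfies $\E X\le(3/2+O(\delta))\OPT+O(1)$.

We remove the randomness by the method of B\"ockenhauer {\em et al.}~\cite{BKKK}. A {\em seed\/} consists of $n$ uniform numbers in $[0,1]$, which decide the pooling, and of any random choices of the matching rule. Then $X$ is a function of the seed with values in $[0,n]$. With the types numbered $1,\dots,|\TT|$, this function is determined by the patterns, the intervals, the numbers $m_c$, the number of slots of each type used by short vectors, the positions and types of the long vectors, the graph $H$, and which of our two matching rules is used. For given $n$ there are thus only $N=2^{O(n^2)}$ such functions, even for real inputs.

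By Markov's inequality, a random seed gives $X>\E X+1$ with probability at most $n/(n+1)$. By a union bound, some list of $(n+1)(\lceil\ln N\rceil+1)$ seeds contains, for each of the $N$ functions, a seed with $X\le\E X+1$. We fix such a list for every $n$. The oracle writes $n$, the numbers $m_c$, the position of a good seed in the list, and the resulting number of slots of each type. This takes $O(\log n)$ bits.
\end{proof}

To bound weights, we extend $\omega$ to the unit square by setting
\[
w(p)=\max\big(\{0\}\cup\{\omega_c: c\in\TT,\ c\le p\}\big).
\]
The function $w$ is nondecreasing and $w(c)\ge\omega_c$ for $c\in\TT$. Its sum over any multiset of points that fits is at most~$1$.

\begin{lemma}\label{lem:frac}
Let points $p_i\in[0,1]^2$ and numbers $\mu_i\ge0$ satisfy $\sum_i\mu_ip_i\le(1,1)$, where $\mu_i=1$ whenever $|p_i|>\delta$. Then $\sum_i\mu_iw(p_i)\le1+2\delta$.
\end{lemma}
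\begin{proof}
Discard the points $p_i=0$, for which $w(p_i)=0$. Treat the numbers $\mu_i$ with $|p_i|\le\delta$ as variables, and maximize $\sum_i\mu_iw(p_i)$ under the two capacity constraints. A basic optimal solution has at most two nonzero variables. Rounding them down gives a multiset that fits. Each rounding loses at most $w(p_i)\le\delta$, since $1/\delta$ copies of $p_i$ fit.
\end{proof}

\subsection{Matching the Pooled Vectors}

The {\em greedy rule\/} matches an arriving vertex to the earliest of its unmatched earlier neighbors, if there is one. The case $g=1$ of the next lemma is due to Konrad, Magniez and Mathieu~\cite{KMM}; see also~\cite[Lemma~9]{KN}. We need to sample both sides of the graph. Our proof shares the gain of each edge between its ends, in the manner of~\cite{DJK}.

\begin{lemma}\label{lem:greedy}
Let a bipartite graph with sides $U$ and $V$ have a matching of size $p$, and fix any arrival order of its vertices. Keep each vertex independently, with probability $f$ in $U$ and $g$ in $V$. On the kept vertices, the greedy rule finds a matching of expected size at least
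\[
\frac{fg}{\max\{1,f+g\}}\,p\ \ge\ \Big(\frac f{1+f}+\frac g{1+g}-\frac12\Big)p .
\]
\end{lemma}
\begin{proof}
Call a vertex {\em free\/} if it is kept and not yet matched. The rule amounts to scanning the edges, ordered by their later end and then by their earlier end, and taking an edge when both ends are free.

Compare two runs that differ only in that the second keeps one more vertex of $V$. We claim that at every step the second run has a subset of the free $U$-vertices and a superset of the free $V$-vertices of the first. Consider an edge $ab$ with $a\in U$. If both runs or neither run takes it, the claim is preserved. If only the second takes it, then $a$ was free in both, so $b$ was not free in the first. If only the first takes it, then $b$ was free in both, so $a$ was not free in the second. The claim is preserved in these cases too. Thus a matched $U$-vertex remains matched when an additional $V$-vertex is kept, and likewise with the sides exchanged.

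For the first bound we may assume $fg>0$. Give each matched $U$-vertex the share $g/(f+g)$ and each matched $V$-vertex the share $f/(f+g)$. Take an edge $uv$ of the given matching, with $u\in U$, and fix the random choices of all other vertices.
\begin{itemize}
\item Suppose that $u$ gets matched when $u$ is kept and $v$ is not. Then $u$ gets matched whenever it is kept, so its expected share is $fg/(f+g)$. The same argument applies with $u$ and $v$ exchanged.
\item Otherwise, neither vertex gets matched when it is kept without the other. If both are kept, the run then agrees with the run that keeps neither until $uv$ is scanned. Indeed, an earlier first difference would be an edge taken at $u$ or at $v$, and that edge would also be taken with only this vertex kept. So $uv$ is taken, and the expected shares of $u$ and $v$ add up to at least $fg$.
\end{itemize}
Summing over the $p$ edges gives the first bound.

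For the second, put $S=f+g$ and $P=fg$. The expression in parentheses equals $(S+3P-1)/\big(2(1+S+P)\big)$. For $S\le1$ we have
\[
2P(1+S+P)-(S+3P-1)=(1-S)(1-P)+PS+2P^2\ge0,
\]
and for $S\ge1$ we have
\[
2P(1+S+P)-S(S+3P-1)=(1-f)(1-g)(S+2P)\ge0.\qedhere
\]
\end{proof}

Our second matching rule is needed only in Section~\ref{sec:narrow}. Gamlath, Kapralov, Maggiori, Svensson and Wajc~\cite{GKMSW} prove that there is a constant $\Gamma>1/2$ and a randomized online matching rule with the following property. For every graph and every fixed arrival order of its vertices, the expected size of the matching found is at least $\Gamma$ times the maximum size. We call this the {\em $\Gamma$-rule}.

\section{A Strategy with Logarithmic Advice for Narrow Cones}\label{sec:narrow}

In this section the coordinates are arbitrary reals. Fix $z\in(0,1/4]$ with $\Gamma(1-z)^2\ge1/2+z$. Let $\theta=z^2/96$, and define $\gamma_0>0$ by $\tan(\pi/4-\gamma_0/2)=1-\theta$. These are absolute constants, and we take $\delta\le\theta$. A vector in the $\gamma_0$-cone has both coordinates at least $(1-\theta)|v|$, so every bin $B$ satisfies
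\begin{equation}\label{eq:cone}
\sum_{v\in B}|v|\le\frac2{2-\theta}\le1+\theta .
\end{equation}
Call $v$ {\em central\/} if $1/2<|v|\le1/2+\theta$. By~(\ref{eq:cone}), a bin holds at most two vectors of norm above $1/2$, and if it holds two, both are central.

All central vectors get the type $c_0=(1/2+\theta,1/2+\theta)$, with $I_{c_0}=[1/2,1-z]$. The type of any other vector is its shape rounded up to $G_0$, with interval $\{0\}$. The function $\varphi$ is the constant $1-s_0$, where $s_0=1/4+z/16$.

If central vectors occur, write $f=f_{c_0}$ and $s=1-\omega_{c_0}$. A central vector has price $1-(1-f)s$, and the price of any other vector equals its weight. Lemma~\ref{lem:saddle} gives
\begin{equation}\label{eq:kkt}
s>s_0\ \Rightarrow\ f=1/2,\qquad f<1-z\ \Rightarrow\ s\ge s_0 .
\end{equation}
The graph $H$ joins any two central vectors that fit together. It is bipartite, with the vectors that have $v_x>1/2$ on one side. We use the $\Gamma$-rule if $f=1-z$ and the greedy rule otherwise.

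\begin{theorem}\label{thm:narrow}
For every $\epsilon>0$, there is a deterministic $(3/2+\epsilon)$-competitive strategy with $O(\log n)$ bits of advice for real vectors in the $\gamma_0$-cone.
\end{theorem}
\begin{proof}
We verify~(\ref{eq:goal}). Let the {\em size\/} of a non-central vector be $\lambda_v|\tp(v)|$. Within one bin, the sizes exceed the norms by at most $\delta^2/2\le\theta$ in total. Every multiset $S$ of non-central vectors has the following properties.
\begin{itemize}
\item[(a)] If its size is at most $1$, then $\wt(S)\le1+2\delta$.
\item[(b)] If its size is at most $1/2-\theta$, then $\wt(S)\le s+2\delta$.
\item[(c)] If its size is at most $3\theta$, then $\wt(S)\le12\theta(s+2\delta)=z^2(s+2\delta)/8$.
\end{itemize}
Lemma~\ref{lem:frac} gives (a) directly, and (b) after adding the point $c_0$. For (c), apply (b) to $\lceil1/(12\theta)\rceil$ copies of $S$. We use (b) and (c) only when central vectors occur.

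Consider a bin $B$ of a fixed optimal packing.

\medskip\noindent{\em No central vector.}
Suppose that $B$ is crowded. The sum of each part lies in the cone, so both its coordinates are at least $\delta^2/2$. Any two parts therefore still fit after rounding, and together weigh at most $1+2\delta$ by Lemma~\ref{lem:frac}. Adding the three inequalities gives $\pr(B)\le3/2+3\delta$.

If $B$ is not crowded, its short vectors have price at most $8\delta$, and it has at most two long vectors. If it has two, one of them has norm at most $1/2$ and hence weight at most $1/2$. Thus $\pr(B)\le3/2+8\delta$.

\medskip\noindent{\em One central vector.}
The remaining vectors form a set $R$ of size at most $1/2+2\theta$, and each has norm at most $1/2$. We show that
\begin{equation}\label{eq:rest}
\wt(R)\le1/2+(1-f)s+O(\delta),
\end{equation}
which gives $\pr(B)\le3/2+O(\delta)$. If some vector of $R$ has size above $1/2-\theta$, then it weighs at most $1/2$ and (c) applies to the others. This proves~(\ref{eq:rest}), because $1-f\ge z$. If $R$ has size at most $1/2-\theta$, then (a), applied to two copies of $R$, proves it.

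In the remaining case, $R$ has a subset $S$ of size between $4\theta$ and $1/2-\theta$. Take a single vector of size at least $4\theta$ if there is one, and otherwise collect vectors until the size reaches $4\theta$. Property (b) applies to both $S$ and $R\setminus S$. Property (a) applies to $R$ together with a second copy of $R\setminus S$. Hence
\[
\wt(R)\le2s+4\delta\qquad\mbox{and}\qquad2\,\wt(R)\le1+s+4\delta .
\]
If $s\le s_0$, then $(2-z)s\le1/2$, and the first inequality gives~(\ref{eq:rest}). If $s>s_0$, then $f=1/2$ by~(\ref{eq:kkt}), and the second inequality gives it.

\medskip\noindent{\em Two central vectors.}
The remaining vectors have size at most $2\theta$, so (c) gives
\[
\pr(B)\le2-2(1-f)s+z^2/8+O(\delta).
\]
Suppose that there are $p$ such bins. Their central vectors form a matching of size $p$ in $H$. If $f=1-z$, each of its edges has both ends pooled with probability $(1-z)^2$, so the $\Gamma$-rule gives $\E|M|\ge(1/2+z)p$. Otherwise $s\ge s_0$ by~(\ref{eq:kkt}), so that $2(1-f)s\ge(1-f)/2+z^2/8$, and Lemma~\ref{lem:greedy} gives $\E|M|\ge fp/2$. In both cases, the total price of these bins minus $\E|M|$ is at most $(3/2+O(\delta))p$.

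\medskip
Summing over all bins proves~(\ref{eq:goal}). The theorem follows from Lemma~\ref{lem:cost} when $\delta$ is small enough.
\end{proof}

\section{A Strategy for General Vectors with $L$-Bit Coordinates}\label{sec:general}

We now allow all angles. As in~\cite{BEK}, slack in one coordinate permits linear grouping~\cite{FL} in the other. The oracle makes this possible online by sending a grid adapted to the input.

Starting from $G_0$, we define finite sets $G_0\subseteq G_1\subseteq\dots\subseteq G_k\subset[0,1]$, each symmetric under $t\mapsto1-t$. To obtain $G_\ell$, sort the shapes by $x$-coordinate. Add to $G_{\ell-1}$ the coordinates at which the cumulative mass first reaches each positive multiple of $\delta^3\Lambda/|G_{\ell-1}|$. Do the same for $y$, and add all mirror images. Then $|G_\ell|\le(1+4/\delta^3)|G_{\ell-1}|$, so all these sets have constant size.

A {\em gap\/} of $G_\ell$ is an open interval between consecutive points. The shapes whose $x$-coordinate lies in a given gap have mass at most $\delta^3\Lambda/|G_{\ell-1}|$, and the same holds for $y$. We write $\lceil t\rceil_\ell$ and $\lfloor t\rfloor_\ell$ for $t$ rounded up and down to~$G_\ell$.

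Fix an optimal packing. A {\em twin bin\/} is a bin of this packing that is not crowded and has two long vectors $u$ and $v$. Its $x$-coordinate is {\em resolved\/} at level $\ell$ if $\lceil u_x\rceil_\ell+\lceil v_x\rceil_\ell\le1$, and similarly for $y$. A resolved coordinate stays resolved at higher levels. A twin bin is {\em exceptional\/} at level $\ell$ if some coordinate is resolved at level $\ell$ but not at level $\ell-1$. This happens at no more than two levels. We can therefore fix $\ell\in\{1,\dots,k\}$ at which at most $2\delta\,\OPT$ bins are exceptional.

The type of $v$ is $(\lceil\hat v_x\rceil_\ell,\lceil\hat v_y\rceil_\ell)$. For a gap $(a,b)$ of $G_\ell$, put $b^*=1-a$, the upper end of the mirrored gap. This defines an involution on $G_\ell\setminus\{0\}$. It has no fixed point, because $1/2\in G_\ell$. Types $(c_x,c_y)$ and $(c_x^*,c_y^*)$ are called {\em opposite}.

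The graph $H$ joins two long vectors if they have opposite types and fit together. Apart from isolated vertices, it is a disjoint union of bipartite graphs, one for each pair of opposite types. We use the greedy rule, the intervals $I_c=[0,1]$, and
\[
\varphi(f)=1-\frac1{2(1+f)} .
\]
The type $c$ of a short vector has $\omega_c\le\delta<\varphi(0)$. Lemma~\ref{lem:saddle} thus gives $f_c=0$, as the scheme requires.

The first lemma bounds prices in terms of weights.

\begin{lemma}\label{lem:price}
A long vector of type $c$ has price at most $1/2+f_c/(1+f_c)$. If $S_1,S_2,S_3$ are disjoint sets of vectors, possibly empty, and any two of them together weigh at most $1+\eta$ with $\eta\ge0$, then their total price is at most $3/2+3\eta$.
\end{lemma}
\begin{proof}
A direct calculation gives
\[
f+(1-f)\varphi(f)=\frac12+\frac f{1+f}=2\varphi(f)-\frac12 .
\]
By Lemma~\ref{lem:saddle}, either $f_c=1$ or $\omega_c\le\varphi(f_c)$, and the first claim follows. If $f_c>0$, then also $\varphi(f_c)\le\omega_c$, so the price is at most $2\omega_c-1/2$. If $f_c=0$, price and weight agree.

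Write $t^+=\max\{t,0\}$. We have shown that $\pr(v)\le\wt(v)+(\wt(v)-1/2)^+$ for every vector. The function $(t-1/2)^+$ is superadditive for $t\ge0$, so $\pr(S_i)\le W_i+(W_i-1/2)^+$, where $W_i=\wt(S_i)$.

Assume that $W_1\ge W_2\ge W_3$. If $W_1\le1/2$, the total price is at most $3/2$. Otherwise, since $W_2,W_3\le(1+\eta)/2$, it is at most
\[
(W_1+W_2)+(W_1+W_3)-1/2+\eta\le3/2+3\eta.\qedhere
\]
\end{proof}

Call a subset $S$ of a bin {\em safe\/} if $\sum_{v\in S}\lambda_v\lceil\hat v_y\rceil_{\ell-1}\le1$, or if the same inequality holds for $x$. In particular, $S$ is safe if some coordinate of its sum is at most $1-\delta^2$. A safe set need not fit after rounding to types, but its excess weight is small on average.

\begin{lemma}\label{lem:safe}
There are numbers $e(v)\ge0$ with $\sum_{v\in\sigma}e(v)\le4\delta\,\OPT$ such that every safe set $S$ has $\wt(S)\le1+2\delta+\sum_{v\in S}e(v)$.
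\end{lemma}
\begin{proof}
Let
\[
e_x(v)=w\big(\lceil\hat v_x\rceil_\ell,\lceil\hat v_y\rceil_{\ell-1}\big)-w\big(\lfloor\hat v_x\rfloor_\ell,\lceil\hat v_y\rceil_{\ell-1}\big)\ge0 .
\]
Define $e_y(v)$ symmetrically, and put $e(v)=\lambda_v(e_x(v)+e_y(v))$.

By symmetry, suppose that $S$ is safe because of the $y$-coordinate. The points $p_v=(\lfloor\hat v_x\rfloor_\ell,\lceil\hat v_y\rceil_{\ell-1})$ and the masses $\lambda_v$, for $v\in S$, satisfy the assumptions of Lemma~\ref{lem:frac}. Monotonicity of $w$ gives $\omega_{\tp(v)}\le w(p_v)+e_x(v)$, and the bound on $\wt(S)$ follows.

It remains to bound the total error. If $\hat v_x\in G_\ell$, then $e_x(v)=0$. For a fixed $h\in G_{\ell-1}$, the differences $w(b,h)-w(a,h)$ over all gaps $(a,b)$ of $G_\ell$ add up to at most $1$. Each gap carries mass at most $\delta^3\Lambda/|G_{\ell-1}|$. The vectors with $\lceil\hat v_y\rceil_{\ell-1}=h$ therefore contribute at most this amount to $\sum_v\lambda_ve_x(v)$. Summing over $h$ and over both coordinates gives $\sum_ve(v)\le2\delta^3\Lambda\le4\delta\,\OPT$, by~(\ref{eq:mass}).
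\end{proof}

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, there is a deterministic strategy that reads $O(L+\log n)$ bits of advice and packs any sequence of $n$ vectors in $[0,1]^2$ with $L$-bit coordinates in at most $(3/2+\epsilon)\OPT+O(1)$ bins. The hidden constants depend only on~$\epsilon$.
\end{theorem}
\begin{proof}
The oracle first writes $G_\ell$, which consists of constantly many numbers of $O(L)$ bits. This determines the ingredients of the scheme, so it remains to verify~(\ref{eq:goal}). For a bin $B$ of the optimal packing, let $\eta_B=2\delta+\sum_{v\in B}e(v)$.

Suppose that $B$ is crowded. Removing one part leaves slack at least $\delta^2$ in some coordinate, so the union of any two parts is safe. Lemmas~\ref{lem:safe} and~\ref{lem:price} give $\pr(B)\le3/2+3\eta_B$.

If $B$ is not crowded, its short vectors have price at most $8\delta$. For its long vectors there are four cases.
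\begin{itemize}
\item There is at most one long vector. Its price is at most $1$.
\item $B$ is an exceptional twin bin. The two long vectors have price at most $2$.
\item $B$ is a twin bin with a coordinate resolved at level $\ell-1$. Then its long vectors $u$ and $v$ form a safe set. Lemma~\ref{lem:price}, applied to $\{u\}$, $\{v\}$ and the empty set, bounds their price by $3/2+3\eta_B$.
\item Otherwise, $B$ is a twin bin with neither coordinate resolved at level $\ell$. We call such a bin {\em tight}.
\end{itemize}

Let $u$ and $v$ be the long vectors of a tight bin. The nonempty interval $[u_x,1-v_x]$ contains no point $t\in G_\ell$, since otherwise $\lceil u_x\rceil_\ell\le t$ and $\lceil v_x\rceil_\ell\le1-t$. So $u_x$ and $v_x$ lie in mirrored gaps, and the same holds for $y$. Thus $u$ and $v$ have opposite types and are adjacent in $H$. With $f=f_{\tp(u)}$ and $g=f_{\tp(v)}$, Lemma~\ref{lem:price} gives
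\[
\pr(u)+\pr(v)\le\frac32+\Big(\frac f{1+f}+\frac g{1+g}-\frac12\Big).
\]
The edges from the tight bins form a matching in $H$. Apply Lemma~\ref{lem:greedy} separately to each pair of opposite types. It shows that the terms in parentheses, summed over all tight bins, amount to at most $\E|M|$.

There are at most $2\delta\,\OPT$ exceptional bins, and $\sum_B\eta_B\le6\delta\,\OPT$. Altogether,
\[
\pr(\sigma)-\E|M|\le\Big(\frac32+8\delta\Big)\OPT+3\sum_B\eta_B+\delta\,\OPT\le\Big(\frac32+27\delta\Big)\OPT .
\]
The theorem follows from Lemma~\ref{lem:cost} when $\delta$ is small enough.
\end{proof}

\section{Combining the Results}

Theorems~\ref{thm:lower}, \ref{thm:narrow} and~\ref{thm:general} give matching bounds.

\begin{corollary}
The infimum of the competitive ratios attainable with $O(\log n)$ bits of advice for vectors in the $\gamma$-cone is exactly $3/2$ in each of the following cases:
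\begin{enumerate}
\item $0<\gamma\le\pi/2$, and the coordinates have at most $a\log n$ bits, for any fixed $a\ge3$;
\item $0<\gamma\le\gamma_0$, and the coordinates are arbitrary reals.
\end{enumerate}
In both cases the infimum remains $3/2$ if $o(n\log n)$ bits are allowed.
\end{corollary}

The case $\gamma=0$ is one-dimensional bin packing, where the ratio $1.47012+\epsilon$ is attainable~\cite{ADKRR}. The optimal ratio is therefore discontinuous at $\gamma=0$.

The value $3/2$ is also a threshold for the dependence on the bit length. Above it, advice linear in $L+\log n$ suffices. The inputs of Theorem~\ref{thm:lower} have $n=2^{\Omega(L)}$, so below it they require advice exponential in $L+\log n$.

\section{Conclusions}

The ratios of Nilsson and Vujovic can be lowered to $3/2+\epsilon$, and not below $3/2$, both for coordinates of logarithmic length and for real coordinates in sufficiently narrow cones of positive angle.

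We have not determined the optimal ratio for real coordinates in wider cones. Theorem~\ref{thm:general} uses the bit length only to write down the grid, so the question is whether a strategy for such cones can do without constantly many real numbers. It would also be useful to construct the list of seeds in Lemma~\ref{lem:cost} explicitly, as a step towards deterministic strategies that run in polynomial time like the one in~\cite{NV}.

{\small
\begin{thebibliography}{99}
\bibitem{ADKRR} S. Angelopoulos, C. D\"urr, S. Kamali, M. Renault, A. Ros\'en. Online bin packing with advice of small size. {\em Theory Comput. Syst.} 62, 2018.
\bibitem{BBDEL} J. Balogh, J. B\'ek\'esi, G. D\'osa, L. Epstein, A. Levin. Online bin packing with cardinality constraints resolved. {\em J. Comput. Syst. Sci.} 112, 2020.
\bibitem{BEK} N. Bansal, M. Eli\'a\v{s}, A. Khan. Improved approximation for vector bin packing. {\em SODA}, 2016.
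\bibitem{BKKK} H.-J. B\"ockenhauer, D. Komm, R. Kr\'alovi\v{c}, R. Kr\'alovi\v{c}. On the advice complexity of the $k$-server problem. {\em ICALP}, 2011.
\bibitem{BKKKM} H.-J. B\"ockenhauer, D. Komm, R. Kr\'alovi\v{c}, R. Kr\'alovi\v{c}, T. M\"omke. On the advice complexity of online problems. {\em ISAAC}, 2009.
\bibitem{BPS} A. Borodin, D. Pankratov, A. Salehi-Abari. A simple PTAS for the dual bin packing problem and advice complexity of its online version. arXiv:1708.01657, 2017.
\bibitem{BKLL} J. Boyar, S. Kamali, K. S. Larsen, A. L\'opez-Ortiz. Online bin packing with advice. {\em Algorithmica} 74, 2016.
\bibitem{DJK} N. R. Devanur, K. Jain, R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. {\em SODA}, 2013.
\bibitem{FL} W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. {\em Combinatorica} 1, 1981.
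\bibitem{GKMSW} B. Gamlath, M. Kapralov, A. Maggiori, O. Svensson, D. Wajc. Online matching with general arrivals. {\em FOCS}, 2019.
\bibitem{GGJY} M. R. Garey, R. L. Graham, D. S. Johnson, A. C.-C. Yao. Resource constrained scheduling as generalized bin packing. {\em J. Combin. Theory Ser. A} 21, 1976.
\bibitem{KMM} C. Konrad, F. Magniez, C. Mathieu. Maximum matching in semi-streaming with few passes. {\em APPROX}, 2012.
\bibitem{KN} C. Konrad, K. K. Naidu. On two-pass streaming algorithms for maximum bipartite matching. arXiv:2107.07841, 2021.
\bibitem{NV} B. J. Nilsson, G. Vujovic. Online two-dimensional vector packing with advice. arXiv:2204.10322, 2022.
\bibitem{W} G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. {\em Inform. Process. Lett.} 64, 1997.
\end{thebibliography}
}
\end{document}
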